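# Portfolio optimization with two undisclosed quasiconvex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio manager minimizes one quasiconvex risk measure while a regulator bounds another. We ask how many rounds of consultation are needed to solve this problem when neither risk measure is disclosed, and each party only answers a proposed position with its risk and one supporting dual variable. We consider law-invariant risk measures on $N$ equally likely scenarios, returns in $[0,1]$, any number of assets, and a cash tolerance $\varepsilon\ge 1/N$. First, we show that the worst-case number of rounds is of exact order $\sqrt{(\log N)/\varepsilon}$ when $N\le e^{1/\varepsilon}$. Next, we show that it is of exact order $(\log\log N)/\varepsilon$ when $N\ge e^{1/\varepsilon^2}$. Between these ranges, we determine it up to a factor $O(\sqrt{\log(1/\varepsilon)})$. The lower bounds hold for randomized procedures and coherent risk measures. Without law invariance, order $N$ rounds can be necessary.

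**Keywords and phrases:** portfolio optimization, quasiconvex risk measure, law invariance, stress test, oracle complexity, cutting-plane method

**Mathematics Subject Classification (2020):** 90C26, 90C60, 91G10, 91G70.

## 1 Introduction

A risk measure ranks uncertain financial positions. The axiomatic theory began with the coherent risk measures of Artzner et al. (1999). In the quasiconvex framework of Cerreia-Vioglio et al. (2011) and Drapeau and Kupper (2013), its basic requirements are that larger payoffs are safer and that acceptance sets are convex. Such a risk measure is described by a family of stress tests, each of which bounds the expected loss under a reweighting of the scenarios.

Aktürk and Ararat (2020) study portfolio choice under two coherent risk measures, one belonging to a manager and one to a regulator. Ararat (2020) treats two quasiconvex risk measures by combining a dual problem with bisection. Writing down that dual problem requires the minimal penalty functions of both parties, so one agent must know both risk measures completely.

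This paper asks how much the two parties actually have to reveal. In each round a position is proposed, and each party reports its risk together with one stress test that supports this assessment. Let $Q(N,\varepsilon)$ be the number of rounds needed, in the worst market on $N$ scenarios, to find a portfolio that is feasible and optimal after adding $\varepsilon$ units of cash. For law-invariant risk measures and small $\varepsilon$, we prove that, up to absolute constants,
$$
Q(N,\varepsilon)\asymp\begin{cases}\sqrt{(\log N)/\varepsilon}&\text{if }1/\varepsilon\le N\le e^{1/\varepsilon},\\[2pt] (\log\log N)/\varepsilon&\text{if }N\ge e^{1/\varepsilon^2}.\end{cases}
$$
The upper bounds need no continuity of the risk measures and no bisection over risk levels. The lower bounds hold when only one risk measure is unknown and it is coherent. Thus, in these ranges, two quasiconvex risk measures cost no more than a single coherent one, up to a constant factor.

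In the language of optimization, $Q$ is a first-order oracle complexity. For convex problems with $n$ assets, the center-of-gravity method of Levin (1965) and Newman (1965) gives $O(\min\{n,N\}\log(1/\varepsilon))$ rounds, and mirror descent gives $O(\varepsilon^{-2}\log n)$ rounds; see Nemirovski and Yudin (1983). These bounds do not use law invariance. Cutting-plane methods built on tail averages are well established for stochastic dominance constraints (Dentcheva and Ruszczyński, 2010; Fábián et al., 2011), but there the constraint is known. The closest general work is Bullins et al. (2026), which bounds oracle complexity in nondual geometries through fat-shattering dimensions. We do not use their results, and we know of no earlier matching bounds for law-invariant risk measures in the present model.

Several of our tools are borrowed. The passage to tail averages is that of Kusuoka (2001). The exponent $1/2$ is the one in the entropy of convex functions of one variable (Bronshtein, 1976). Our first procedure takes centers of gravity under a Laplace series prior, of the kind used in Bayesian statistics (Agapiou et al., 2021). The second uses the projection inequality of Csiszár (1975) for a multiscale relative entropy, similar to that of Asadi and Abbe (2020). The lower bounds adapt the hidden-string method of Braun et al. (2017).

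Section 2 collects preliminaries, and Section 3 defines the problem and reduces it to a game. Section 4 treats $N\le e^{1/\varepsilon}$ (Theorems 4.2 and 4.6), and Section 5 treats larger $N$ (Theorem 5.4). Section 6 gives examples.

## 2 Law-invariant quasiconvex risk measures

Let $\Omega=\{1,\dots,N\}$ carry the uniform probability, and put $L:=\log N$. We identify random variables with vectors in $\mathbb R^N$, and real numbers with constant vectors. We write $\Delta_N$ for the set of probability vectors and $\mathbf 1_k$ for the indicator of the first $k$ coordinates. The nonincreasing rearrangement of $z$ is $z^\downarrow$, with $z^\downarrow_{N+1}:=0$. The letters $c,C,\varepsilon_0$ denote positive absolute constants.

A *quasiconvex risk measure* is a function $\rho\colon\mathbb R^N\to[-\infty,+\infty]$ that is quasiconvex and nonincreasing in each coordinate. It is *law-invariant* if it is invariant under permutations of the coordinates. It is *translative* if $\rho(Y+y)=\rho(Y)-y$ for $y\in\mathbb R$, and *coherent* if it is translative and sublinear.

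**Definition 2.1.** A *stress test* for $\rho$ at $Y$ is a vector $v\in\Delta_N$ such that, for every $Z\in\mathbb R^N$,
$$
\rho(Z)<\rho(Y)\quad\Longrightarrow\quad -v^{\mathsf T}Z\le -v^{\mathsf T}Y. \tag{2.1}
$$

In the notation of Ararat (2020), the density $V=Nv$ satisfies $\alpha^-(V,\rho(Y))\le\mathbb E[-VY]$. A stress test always exists. Indeed, the set $\{\rho<\rho(Y)\}$ is convex and does not contain $Y$. If it is nonempty, it can be separated from $Y$ by a nonzero vector, which is nonnegative by monotonicity. For a coherent risk measure, the negative of any subgradient is a stress test.

Define the *tail averages* $\tau_k(z):=\frac1k\sum_{i\le k}z_i^\downarrow$ for $1\le k\le N$. Each $\tau_k$ is convex and satisfies $\tau_k(z+y)=\tau_k(z)+y$. The number $\tau_k(-Y)$ is the average value-at-risk of $Y$ at level $k/N$.

For $v\in\Delta_N$, let $m_k(v):=k(v_k^\downarrow-v_{k+1}^\downarrow)$. Summation by parts and the rearrangement inequality show that $m(v)\in\Delta_N$ and
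$$
m(v)^{\mathsf T}\tau(z)=(v^\downarrow)^{\mathsf T}z^\downarrow=\max_\pi v^{\mathsf T}(z\circ\pi), \tag{2.2}
$$
where $\pi$ ranges over permutations. In particular, for nonincreasing $v$, the spectral risk measure $\phi_v(Y):=v^{\mathsf T}(-Y)^\downarrow$ is coherent and law-invariant.

Let $\mathcal K$ be the set of nonincreasing, $1$-Lipschitz, piecewise $C^1$ functions $F\colon[0,L]\to[0,1]$ whose derivative has total variation at most $2$.

**Lemma 2.2.** *For each $z\in[0,1]^N$, there is $F\in\mathcal K$ with $F(\log k)=\tau_k(z)$ for all $k$.*

**Proof.** Take
$$
F(s)=\sum_{j=1}^N(z_j^\downarrow-z_{j+1}^\downarrow)\min\{1,je^{-s}\}.
$$
Summation by parts gives the values at $\log k$. Each function $\min\{1,je^{-s}\}$ belongs to $\mathcal K$, and the coefficients are nonnegative with sum at most one. ∎

## 3 Portfolio optimization by consultation

Let $X=(X_1,\dots,X_n)^{\mathsf T}$ be the vector of asset returns, and let $\mathcal W=\Delta_n$ be the set of portfolios. The manager has risk measure $\rho_1$. The regulator has risk measure $\rho_2$ and threshold $r\in\mathbb R$. The problem of Ararat (2020) is
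$$
\text{minimize }\rho_1(w^{\mathsf T}X)\quad\text{subject to }\rho_2(w^{\mathsf T}X)\le r,\quad w\in\mathcal W. \tag{$\mathscr P(r)$}
$$
Its optimal value is denoted by $p(r)$. The following assumption is in force until the end of Section 5.

**Assumption 3.1.** The returns take values in $[0,1]$. The quasiconvex risk measures $\rho_1,\rho_2$ are law-invariant, and $(\mathscr P(r))$ is feasible. Moreover, $0<\varepsilon\le1/3$ and $N\ge1/\varepsilon$.

An increasing transformation of a quasiconvex risk measure describes the same preferences. We therefore measure accuracy in cash.

**Definition 3.2.** A portfolio $w$ is an *$\varepsilon$-solution* if
$$
\rho_2(w^{\mathsf T}X+\varepsilon)\le r,\qquad \rho_1(w^{\mathsf T}X+\varepsilon)\le p(r).
$$

For translative risk measures, these are the usual conditions $\rho_2(w^{\mathsf T}X)\le r+\varepsilon$ and $\rho_1(w^{\mathsf T}X)\le p(r)+\varepsilon$.

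A *procedure* knows $X,r,\varepsilon$, but not the risk measures. In each *round* it submits a position $Y=w^{\mathsf T}X+y$ with $w\in\mathcal W$ and $y\in\mathbb R$. For $j=1,2$, it receives $\rho_j(Y)$ and an arbitrary stress test for $\rho_j$ at $Y$. At the end it outputs a portfolio.

Let $Q(N,\varepsilon)$ be the least $T$ such that, for all $n,X,r$, some deterministic procedure always finds an $\varepsilon$-solution within $T$ rounds. We count rounds only, not the computation between them.

The *profile* of a portfolio is
$$
x(w):=\tau(1-w^{\mathsf T}X)\in[0,1]^N.
$$
Its coordinates are convex in $w$. We write $F_w\in\mathcal K$ for the corresponding function from Lemma 2.2.

Consider the following game. At step $t$ we choose $w_t\in\mathcal W$, and an opponent then chooses $m_t\in\Delta_N$. The surviving portfolios are $\mathcal W_0:=\mathcal W$ and
$$
\mathcal W_t:=\{w\in\mathcal W_{t-1}\mid m_t^{\mathsf T}x(w)\le m_t^{\mathsf T}x(w_t)-\varepsilon\}. \tag{3.1}
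$$
A strategy *wins in $T$ steps* if it ensures $\mathcal W_T=\emptyset$.

**Proposition 3.3.** *If every market admits a strategy that wins in $T$ steps, then $Q(N,\varepsilon)\le T$.*

**Proof.** In round $t$, submit $Y_t=w_t^{\mathsf T}X+\varepsilon$. Set $j_t=2$ if $\rho_2(Y_t)>r$, and $j_t=1$ otherwise. Let $v_t$ be the stress test of party $j_t$, and use $m_t=m(v_t)$ as the opponent's move.

Suppose that $\rho_{j_t}(w^{\mathsf T}X)<\rho_{j_t}(Y_t)$. By law invariance, (2.1) applies to every permutation of $w^{\mathsf T}X$. Hence (2.2) gives
$$
m_t^{\mathsf T}\tau(-w^{\mathsf T}X)\le -v_t^{\mathsf T}Y_t\le m_t^{\mathsf T}\tau(-Y_t).
$$
Adding one yields the inequality in (3.1).

Now let $w$ be feasible. Since $w\notin\mathcal W_T$, there is $t\le T$ with $\rho_{j_t}(Y_t)\le\rho_{j_t}(w^{\mathsf T}X)$. Feasibility rules out $j_t=2$. Therefore, among the rounds with $j_t=1$, one with the least value of $\rho_1(Y_t)$ gives an $\varepsilon$-solution. ∎

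## 4 Analysis of the problem when the number of scenarios is at most exponential

### 4.1 First main result: the upper bound

The argument of this subsection applies to every $N$, and we use it again in Section 5. Put
$$
B:=\begin{cases}\sqrt{L/\varepsilon}&\text{if }L\le1/\varepsilon,\\ \varepsilon^{-1}\log^2(2\varepsilon L)&\text{if }L>1/\varepsilon.\end{cases}
$$
We first construct a log-concave measure that gives enough mass to a neighborhood of every profile.

**Proposition 4.1.** *There are a probability measure $\nu$ with a log-concave density on a Euclidean space, and a linear map $\xi\mapsto G_\xi\in C[0,L]$ whose range contains the constants, such that*
$$
\nu\{\xi\mid\|G_\xi-F\|_\infty\le\varepsilon/2\}\ge e^{-CB}\qquad\text{for every }F\in\mathcal K.
$$

**Proof.** Set
$$
d=\big\lceil\min\{\sqrt{L/\varepsilon},1/\varepsilon\}\big\rceil,\qquad h=L/d,\qquad a_j=\min\{1,h2^{-j}\},\qquad \Sigma=\sum_{j\ge0}\sqrt{a_j}.
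$$
Then $a_0\le\varepsilon d$ and $d\ge\varepsilon^{-1/2}$.

The intervals of *level $j$* are the cells of the partition of $[0,L]$ into $d2^j$ equal parts. Let $\psi_I$ be the symmetric tent function of height one on $I$. Fix $M\ge1$ with $h2^{-M}\le\varepsilon/8$.

Let $F\in\mathcal K$, and let $F_j$ be its piecewise linear interpolant at level $j$. Then $\|F-F_M\|_\infty\le\varepsilon/8$, and
$$
F_M=F_0+\sum_{j<M}\ \sum_{I\text{ of level }j}c_I\psi_I,\qquad c_{[s,t]}=F\Big(\frac{s+t}2\Big)-\frac{F(s)+F(t)}2.
$$
The number $|c_I|$ is at most half the decrease of $F$ on $I$. It is also at most $|I|/4$ times the variation of $F'$ in the interior of $I$. Consequently,
$$
\sum_{I\text{ of level }j}|c_I|\le a_j. \tag{4.1}
$$

*The coarse part.* Identify a piecewise linear function of level $0$ with its values $u=(u_0,\dots,u_d)$. Let $Du\in\mathbb R^d$ consist of $u_1-u_0$ and the $d-1$ second differences of $u$. The map $u\mapsto(u_0,Du)$ has determinant one. Thus the convex body
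$$
K=\{u\mid |u_0|\le2,\ \|Du\|_1\le4\varepsilon d\}
$$
has volume $4(8\varepsilon d)^d/d!\le4(8e\varepsilon)^d$.

The first coordinate of $DF_0$ has absolute value at most $a_0$. The absolute second differences of $F_0$ sum to at most $2$ by monotonicity, and to at most $2h$ by the variation bound on $F'$. Hence $\|DF_0\|_1\le3a_0\le3\varepsilon d$. It follows that $K$ contains the cube of side $\varepsilon/4$ centered at $F_0$. If $U$ is uniform on $K$, then
$$
\mathbb P\{\|U-F_0\|_\infty\le\varepsilon/8\}\ge\frac{\varepsilon}{16}(32e)^{-d}\ge e^{-Cd}. \tag{4.2}
$$

*The fine part.* For the intervals of levels below $M$, take independent variables $\zeta_I$ with density $\frac12e^{-|s|}$, independent of $U$. Let $\nu$ be the law of $\xi=(U,\zeta)$, and set
$$
G_\xi=U+\sum_{j<M}b_j\sum_{I\text{ of level }j}\zeta_I\psi_I,\qquad b_j=\frac{\varepsilon\sqrt{a_j}}{24\Sigma}.
$$
These definitions do not depend on $F$.

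Let $E$ be the set of arrays $\eta$ such that $\sum_{I'\supseteq I}|\eta_{I'}|\le6(j+1)$ for every $j<M$ and every $I$ of level $j$. Since $\mathbb Ee^{|\zeta_I|/2}=2$, the array $\zeta$ violates a given one of these inequalities with probability at most $(2e^{-3})^{j+1}\le10^{-j-1}$. Within one interval of level $0$, the probability of any violation is therefore at most $\sum_j2^j10^{-j-1}=1/8$. By independence, $\mathbb P\{\zeta\in E\}\ge2^{-d}$.

At each point, at most one tent of each level is nonzero. Since $b_j$ is nonincreasing, summation by parts gives
$$
\Big\|\sum_{j<M}b_j\sum_{I\text{ of level }j}\eta_I\psi_I\Big\|_\infty\le6\sum_{j<M}b_j\le\varepsilon/4\qquad(\eta\in E). \tag{4.3}
$$
Put $\zeta_I^*=c_I/b_j$ for $I$ of level $j$. By (4.1), $\|\zeta^*\|_1\le24\Sigma^2/\varepsilon$. Translation by $\zeta^*$ changes the density of $\zeta$ by a factor of at least $e^{-\|\zeta^*\|_1}$, so
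$$
\mathbb P\{\zeta-\zeta^*\in E\}\ge2^{-d}e^{-24\Sigma^2/\varepsilon}. \tag{4.4}
$$

The events in (4.2) and (4.4) are independent. By (4.3), together they imply $\|G_\xi-F\|_\infty\le\varepsilon/2$.

It remains to check that $d+\Sigma^2/\varepsilon\le CB$. If $L\le1/\varepsilon$, then $\Sigma\le4\sqrt h$ and $h/\varepsilon\le d\le2B$. If $L>1/\varepsilon$, then $d\le2/\varepsilon$ and $h\le\varepsilon L$, which gives $\Sigma\le\log_2(\varepsilon L)+5$. ∎

We use the following form of Grünbaum's inequality (Lovász and Vempala, 2007, Lemma 5.12): under a log-concave probability density, every closed half-space containing the barycenter has probability at least $1/e$.

**Theorem 4.2.** *It holds that $Q(N,\varepsilon)\le CB$. In particular, $Q(N,\varepsilon)\le C\sqrt{(\log N)/\varepsilon}$ when $N\le e^{1/\varepsilon}$.*

**Proof.** Take $\nu$ and $G$ from Proposition 4.1, and define the affine map
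$$
\hat x(\xi):=\big(G_\xi(\log k)+\varepsilon/2\big)_{k=1}^N.
$$
The set
$$
S_0:=\{\xi\mid \hat x(\xi)\ge x(w)\text{ for some }w\in\mathcal W\}
$$
is closed and convex, because $\mathcal W$ is compact and convex and the coordinates of $x$ are continuous and convex. For each $w$, it contains
$$
E_w:=\{\xi\mid x(w)\le\hat x(\xi)\le x(w)+\varepsilon\}.
$$
Proposition 4.1, applied to $F_w$, gives $\nu(E_w)\ge e^{-CB}$.

At step $t$, let $\xi_t$ be the barycenter of $\nu$ conditioned on $S_{t-1}$. Since $\xi_t\in S_0$, we can play a portfolio $w_t$ with $x(w_t)\le\hat x(\xi_t)$. After the opponent's move, put
$$
S_t:=\{\xi\in S_{t-1}\mid m_t^{\mathsf T}\hat x(\xi)\le m_t^{\mathsf T}\hat x(\xi_t)\}.
$$
The function $m_t^{\mathsf T}\hat x$ is nonconstant because the range of $G$ contains the constants. Grünbaum's inequality, applied to both sides of the cut, yields
$$
0<\nu(S_t)\le(1-1/e)\,\nu(S_{t-1}).
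$$

Suppose that $w\in\mathcal W_T$. For $\xi\in E_w$ and $t\le T$, we have
$$
m_t^{\mathsf T}\hat x(\xi)\le m_t^{\mathsf T}x(w)+\varepsilon\le m_t^{\mathsf T}x(w_t)\le m_t^{\mathsf T}\hat x(\xi_t).
$$
Thus $E_w\subseteq S_T$, and $e^{-CB}\le(1-1/e)^T$. The strategy therefore wins in $O(B)$ steps, and Proposition 3.3 applies. ∎

### 4.2 Second main result: the matching lower bound

We hide the regulator's stress tests in a forest of $d$ complete ternary trees of height $H\ge1$. A *selection* $\sigma$ consists of one root-to-leaf path in each tree. We identify it with the set of nodes on these paths.

**Definition 4.3.** A family of functions $f_J\colon\mathcal W\to\mathbb R$, indexed by the nodes of the forest, is *$\delta$-hard* if it has the following properties.

(a) For every selection $\sigma$, there is $w\in\mathcal W$ with $f_\sigma(w):=\max_{J\in\sigma}f_J(w)\le0$.

(b) For every $w$ and every non-leaf node $R$, the maximum of $f_J(w)$ over the proper descendants of $R$ is attained at a child of $R$.

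(c) For every $w$ and every set of at least $d/2$ non-leaf nodes from distinct trees, we have $f_J(w)>\delta$ for some $J$ that is either a root of the forest or a child of one of these nodes.

Fix a total order on the nodes in which nodes of smaller depth come first. A *node query* at $w$ returns the first $J\in\sigma$ with $f_J(w)=f_\sigma(w)$.

**Lemma 4.4.** *Let $(f_J)$ be $\delta$-hard, let $dH\ge25$, and let $\sigma$ be uniformly random. Any randomized algorithm that makes at most $dH/24$ node queries outputs a portfolio with $f_\sigma(w)\le\delta$ with probability less than $1/2$.*

**Proof.** By conditioning, we may assume that the algorithm is deterministic. Treat its output as one more query, so that there are at most $dH/12$ queries. We answer them by uncovering $\sigma$ gradually, starting with the roots. A *tip* is an uncovered non-leaf node whose child in $\sigma$ is still covered.

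Given a query $w$, let $J$ be the first maximizer of $f_J(w)$ among the children of all tips. In one *step*, we uncover the selected child of the parent of $J$. The step is a *hit* if this child is $J$. We repeat until a hit occurs or $\sigma$ is entirely uncovered.

Suppose that a hit occurs at $J$, and let $J'\in\sigma$ still be covered. Before the step, $J'$ was a proper descendant of a tip. By (b), $f_{J'}(w)\le f_J(w)$. If equality holds, then $J'$ either is a child of that tip or lies deeper than a child with the same value. In both cases $J$ precedes $J'$.

The answer to the query is therefore determined by the uncovered nodes, and so is the next query. Consequently, each step is a hit with conditional probability $1/3$, given all earlier steps.

Let $M=\lceil dH/2\rceil$, and add arbitrary queries at the end, if needed, until $M$ steps have been made. Before each of these steps, fewer than $d/2$ paths are complete, so there are at least $d/2$ tips. By (c), every query that ends with a hit within these steps satisfies $f_\sigma(w)>\delta$.

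Success thus requires fewer than $dH/12\le M/6$ hits in $M$ steps. By Hoeffding's inequality, this has probability at most $e^{-M/18}\le e^{-25/36}<1/2$. ∎

We say that a market *resists $T$ rounds* if the following holds for some $r$ and for any fixed $\rho_1$, even one known in advance. For every randomized procedure using at most $T$ rounds, there is a feasible instance on which it finds an $\varepsilon$-solution with probability less than $1/2$. In this instance, $\rho_2$ is coherent and law-invariant, and the regulator replies with negative subgradients. The existence of such a market implies $Q(N,\varepsilon)>T$.

**Lemma 4.5.** *Consider $n$ nonincreasing vectors $z^a\in[0,1]^{N-2}$, and write $z(w)=\sum_aw_az^a$. Suppose that the functions*
$$
f_J(w)=(v^J)^{\mathsf T}z(w)-c_J \tag{4.5}
$$
*form a $10\varepsilon$-hard family, where $v^J\in\Delta_{N-2}$ is nonincreasing and $c_J\in[0,1]$. If $dH\ge25$, then some market with $n$ assets resists $dH/24$ rounds.*

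**Proof.** We use two additional scenarios to absorb the constants $c_J$. Define
$$
1-X_a=\big(1,\tfrac12,\tfrac12z^a\big),\qquad \hat v^J=\tfrac15\big(3-c_J,\ 1+c_J,\ v^J\big).
$$
These vectors are nonincreasing, and $\hat v^J\in\Delta_N$. Hence, for $Y=w^{\mathsf T}X+y$,
$$
\phi_{\hat v^J}(Y)=-(\hat v^J)^{\mathsf T}Y=\tfrac1{10}f_J(w)-\tfrac3{10}-y.
$$
Take $\rho_2=\max_{J\in\sigma}\phi_{\hat v^J}$ and $r=-3/10$. The risk measure $\rho_2$ is coherent and law-invariant. The problem is feasible by (a), and every $\varepsilon$-solution satisfies $f_\sigma(w)\le10\varepsilon$.

Let the regulator reply with $\hat v^J$, where $J$ answers the node query at $w$. By (2.2), $\rho_2(Z)\ge-(\hat v^J)^{\mathsf T}Z$ for all $Z$, with equality at $Y$. Thus $-\hat v^J$ is a subgradient. Both this reply and $\rho_2(Y)$ are determined by $w,y,J$. Let the manager reply by a rule that does not depend on $\sigma$. Each round can then be simulated by one node query, and Lemma 4.4 applies. ∎

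**Theorem 4.6.** *Suppose that $N\le e^{1/\varepsilon}$. For every integer $d\ge25$ with $3d+2\le10^{-3}\sqrt{L/\varepsilon}$, some market with $3d+2$ assets resists $d/24$ rounds. Consequently, for $\varepsilon\le\varepsilon_0$,*
$$
c\sqrt{\frac{\log N}{\varepsilon}}\le Q(N,\varepsilon)\le C\sqrt{\frac{\log N}{\varepsilon}}.
$$

**Proof.** Put $n=3d+2$, $h=\frac14\sqrt{\varepsilon L}$ and $\gamma=h/(24n)$. The hypotheses give $h\le1/4$, $\gamma>10\varepsilon$ and $N\ge1/\varepsilon\ge77000$.

Define $k_0=1$ and $k_{i+1}=\lceil(1+h)k_i\rceil$. Since $k_{i+1}+1/h\le(1+h)(k_i+1/h)$, we have
$$
k_{n-1}\le e^{hn}/h\le4N^{1/4000+1/2}\le N-2.
$$
For $0\le a\le n-1$ and $1\le i\le3d$, let
$$
\beta_a=\frac1{3d}\sum_{j=1}^{3d}\min\{1,k_a/k_j\},\qquad z^a=\tfrac12(\mathbf 1_{k_a}+1-\beta_a),\qquad v^i=\mathbf 1_{k_i}/k_i.
$$
Let $w^0$ be the equally weighted portfolio, and set $\theta_i(w)=(v^i)^{\mathsf T}(z(w)-z(w^0))$. For each $a$, the average of $(v^i)^{\mathsf T}z^a$ over $i$ equals $1/2$. Therefore
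$$
\sum_{i=1}^{3d}\theta_i(w)=0\qquad(w\in\mathcal W). \tag{4.6}
$$

We claim that every $\vartheta\in[-2\gamma,2\gamma]^{3d}$ with zero sum equals $\theta(w)$ for some portfolio $w$. Writing $\mathbf e_a$ for the unit vectors, define
$$
b^i=\frac{k_i}{k_i-k_{i-1}}(\mathbf e_i-\mathbf e_{i-1})+\frac{k_i}{k_{i+1}-k_i}(\mathbf e_i-\mathbf e_{i+1}).
$$
The coordinates of $b^i$ sum to zero. Checking the cases $j<i$, $j=i$ and $j>i$ gives
$$
\sum_ab_a^i\min\{1,k_a/k_j\}=1_{\{i=j\}},\qquad\text{hence}\qquad \sum_ab_a^i\,(v^j)^{\mathsf T}z^a=\frac12\Big(1_{\{i=j\}}-\frac1{3d}\Big).
$$
Thus $w=w^0+2\sum_i\vartheta_ib^i$ has coordinate sum one and satisfies $\theta(w)=\vartheta$.

The two fractions in $b^i$ are at most $2/h$ and $1/h$, respectively, so $\sum_i|b^i_a|\le6/h$ for every $a$. It follows that $|w_a-1/n|\le24\gamma/h=1/n$. Hence $w\in\mathcal W$, and the claim holds.

Group the indices $1,\dots,3d$ into $d$ triples. These form a forest with $H=1$, whose roots are the triples. For a leaf $i$ and a root $R$, set
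$$
f_i=\theta_i+2\gamma,\qquad f_R=\tfrac13\sum_{i\in R}\theta_i.
$$
Given $\sigma$, apply the claim with $\vartheta_i=-2\gamma$ at the selected leaves and $\vartheta_i=\gamma$ elsewhere. All $f_J$ with $J\in\sigma$ vanish at the resulting portfolio, which proves (a). The functions have the form (4.5), and $c_J\in[0,1]$ because each of them vanishes at some portfolio. Property (b) is trivial.

If (c) failed for $\delta=10\varepsilon$ at some $w$, then $f_R(w)\le\delta$ for all roots, and $f_R(w)\le\delta-2\gamma$ for at least half of them. This would give $\sum_Rf_R(w)\le d(\delta-\gamma)<0$, contrary to (4.6).

Lemma 4.5 proves the first assertion. The second follows by taking $d$ as large as possible and using Theorem 4.2. ∎

**Remark 4.7.** The lower bounds do not depend on feasibility being difficult. In Lemma 4.5, one can give the hidden risk measure to the manager and take $\rho_2(Y)=\mathbb E[-Y]$ and $r=0$. Every portfolio is then feasible and $p(0)\le-3/10$, so an $\varepsilon$-solution again satisfies $f_\sigma(w)\le10\varepsilon$.

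## 5 Analysis of the problem when the number of scenarios is larger

For fixed $\varepsilon$, the bound of Theorem 4.2 grows like $(\log\log N)^2$. We remove the square with a second strategy, based on describing each profile at several accuracies.

Let $\ell$ be the least integer with $2^{-\ell}\le\varepsilon/4$, and let $M$ be the least integer with $L2^{-M}\le2^{-\ell}$. Then $1\le\ell\le M\le\log_2(16L/\varepsilon)$.

**Lemma 5.1.** *For $1\le i\le\ell$, there are a map $\kappa_i$ from $\mathcal K$ to a finite set and positive weights $\pi_i$ on that set, of total mass at most one, with the following properties.*

*(i) If $\kappa_i(F)=\kappa_i(\tilde F)$, then $\|F-\tilde F\|_\infty\le2^{1-i}$.*

*(ii) For every $F\in\mathcal K$, it holds that $\sum_{i=1}^\ell2^{-i}\log\big(1/\pi_i(\kappa_i(F))\big)\le11M$.*

**Proof.** For a dyadic subinterval $I$ of $[0,L]$, let $\mu(I)$ be the decrease of $F$ on $I$. Call $I$ *$i$-heavy* if $\mu(I)>2^{-i}$, and let $n_i$ be the number of such intervals. Their ancestors are also $i$-heavy. Their depths are less than $M$ because $F$ is $1$-Lipschitz.

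Bisecting all $i$-heavy intervals partitions $[0,L]$ into $n_i+1$ cells. Let $\kappa_i(F)$ record this partition and the values of $\lfloor2^iF\rfloor$ at the right endpoints of the cells. On a cell with recorded value $k$, the function $F$ lies in $[k2^{-i},(k+2)2^{-i}]$. This proves (i).

For a given value of $n_i$, there are at most $4^{n_i}$ partitions, by the Catalan bound on binary trees. There are at most $2^{n_i+1+2^i}$ nonincreasing sequences of recorded values. Hence the weights $\pi_i=2^{-4n_i-2-2^i}$ have total mass at most one.

Finally, the numbers $\mu(I)$ sum to at most one at each depth, so
$$
\sum_i2^{-i}n_i=\sum_{I\text{ of depth}<M}\ \sum_{i:\,2^{-i}<\mu(I)}2^{-i}\le2\sum_{I\text{ of depth}<M}\mu(I)\le2M.
$$
The sum in (ii) is therefore at most $8M+2+\ell\le11M$. ∎

**Proposition 5.2.** *It holds that $Q(N,\varepsilon)\le1+44\,\varepsilon^{-1}\log_2(16L/\varepsilon)$.*

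**Proof.** For a finitely supported probability $q$ on $\mathcal W$, let $q_i$ be the law of $\kappa_i(F_w)$ under $q$. Define
$$
\Phi(q)=\sum_{i=1}^\ell2^{-i}\operatorname{KL}(q_i\|\pi_i),\qquad \operatorname{KL}(a\|b)=\sum_\kappa a(\kappa)\log\frac{a(\kappa)}{b(\kappa)}.
$$
The value $\Phi(q)$ depends continuously on the joint law of the codes, which take finitely many values. Hence $\Phi$ attains its minimum among the probabilities supported in any given nonempty set. This minimum is nonnegative because each $\pi_i$ has mass at most one. It is at most $11M$ by Lemma 5.1(ii), applied to a point mass.

At step $t$, if $\mathcal W_{t-1}\ne\emptyset$, let $q$ be a minimizer supported in $\mathcal W_{t-1}$, and play its mean $w_t$. Suppose that $\mathcal W_t\ne\emptyset$, and let $q'$ be the next minimizer. We show that
$$
\Phi(q')-\Phi(q)\ge\varepsilon/4. \tag{5.1}
$$

By minimality of $q$, the right derivative of $\lambda\mapsto\Phi((1-\lambda)q+\lambda q')$ at zero is nonnegative. This derivative would be $-\infty$ if some $q_i'$ charged a code outside the support of $q_i$. It therefore equals $\sum_i2^{-i}\sum_\kappa(q_i'-q_i)(\kappa)\log(q_i(\kappa)/\pi_i(\kappa))$, with the inner sum taken over that support. Rearranging gives
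$$
\Phi(q')-\Phi(q)\ge\sum_i2^{-i}\operatorname{KL}(q_i'\|q_i). \tag{5.2}
$$

Let $g(w)=m_t^{\mathsf T}(x(w)-x(w_t))+\varepsilon$. Convexity gives $\int g\,dq\ge\varepsilon$, while $g\le0$ on the support of $q'$. By Lemma 5.1(i), $g(w)\le2^{1-i}$ whenever $\kappa_i(F_w)\in\operatorname{supp}q_i'$. Using Jensen's inequality and $-\log s\ge1-s$, we obtain
$$
\operatorname{KL}(q_i'\|q_i)\ge-\log q_i(\operatorname{supp}q_i')\ge q\{g>2^{1-i}\}. \tag{5.3}
$$
Since $g\le2$, summing a geometric series gives the pointwise bound
$$
g\le2^{1-\ell}+\sum_{i=1}^\ell2^{1-i}\,1_{\{g>2^{1-i}\}}.
$$
Integrating against $q$ and using (5.2) and (5.3), we get $\varepsilon\le\varepsilon/2+2(\Phi(q')-\Phi(q))$. This is (5.1).

Thus $\mathcal W_T\ne\emptyset$ implies $T\varepsilon/4\le11M$, and Proposition 3.3 completes the proof. ∎

For the lower bound, we use trees of greater height. Stress tests must put decreasing weights on the ordered losses, so they cannot isolate an interval of loss probabilities directly. We overcome this by giving each asset two loss events whose probabilities move in opposite directions.

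**Proposition 5.3.** *Suppose that $\varepsilon\le1/20000$ and $L\ge1/\varepsilon$. Then some market with at most $L/4$ assets resists $c\,\varepsilon^{-1}\log(2\varepsilon L)$ rounds.*

**Proof.** Put $d=\lfloor1/(800\varepsilon)\rfloor\ge25$, and let $H$ be the largest integer with $n:=d3^H\le L/4$. Then $3^{H+1}>200\varepsilon L$, so $H\ge\log_3(2\varepsilon L)>0$.

Take consecutive blocks of coordinates of sizes $6^{i-1}$, for $1\le i\le2n$. Let $k_i$ be the total size of the first $i$ blocks. Since $36<e^4$, we have $k_{2n}\le36^n/5\le N-2$. Define
$$
z^a=\tfrac12\big(\mathbf 1_{k_a}+\mathbf 1_{k_{2n-a}}\big),\qquad 1\le a\le n.
$$

Let $u\colon\{0,\dots,n\}\to\mathbb R$ satisfy $u(0)=0$, and suppose that its increments $s_i=u(i)-u(i-1)$ satisfy $\sum_i|s_i|\le6$. We claim that there is a nonincreasing $v\in\Delta_{N-2}$ with
$$
v^{\mathsf T}z^a=\tfrac12+\tfrac1{72}u(a)\qquad(1\le a\le n). \tag{5.4}
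$$
To see this, put $\omega_i=\lambda+\sum_j2^{-|i-j|}|s_j|$, where $\lambda\ge0$ is chosen so that $\sum_{i=1}^n\omega_i=18$. Then $|s_i|\le\omega_i$, and consecutive $\omega_i$ differ by a factor of at most two. Set
$$
p_i=\frac{2\omega_i+s_i}{72},\qquad p_{2n+1-i}=\frac{2\omega_i-s_i}{72}\qquad(1\le i\le n).
$$
Both numbers lie in $[\omega_i/72,3\omega_i/72]$. Hence $p\in\Delta_{2n}$ and $p_{i+1}\le6p_i$ for all $i<2n$.

Let $v$ spread the mass $p_i$ uniformly over block $i$ and vanish after the last block. Then $v$ is nonincreasing, and
$$
v^{\mathsf T}z^a=\tfrac12+\tfrac12\sum_{i\le a}(p_i-p_{2n+1-i})=\tfrac12+\tfrac1{72}u(a).
$$
This proves the claim.

Split $\{1,\dots,n\}$ into $d$ intervals of length $3^H$, and trisect repeatedly to obtain the forest. Write $\hat J$ for the parent of $J$, and $w(J)=\sum_{a\in J}w_a$. Let $f_J=0$ at the roots. At every other node, let
$$
f_J(w)=\frac1{72}\Big(\frac1d+w(\hat J)-2w(J)\Big).
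$$
By (5.4), applied with $u=0$ or $u=1_{\hat J}-2\cdot1_J$, these functions have the form (4.5), with $c_J=\frac12$ or $c_J=\frac12-\frac1{72d}$.

For (a), put weight $1/d$ on each selected leaf. To check (b) and (c), fix $w$ and a non-leaf node $R$, and let $J$ be a child of $R$ of least weight. If $J'$ lies at least two generations below $R$, then its parent is contained in a child $J''$ of $R$. Therefore
$$
w(\hat J')-2w(J')\le w(J'')\le w(R)-2w(J),
$$
which proves (b). Moreover, $f_J(w)\ge1/(72d)>10\varepsilon$, which proves (c). By Lemma 4.5, some market with $n$ assets resists $dH/24$ rounds. ∎

**Theorem 5.4.** *Suppose that $\varepsilon\le\varepsilon_0$ and $N>e^{1/\varepsilon}$. Then*
$$
\frac c\varepsilon\log(2\varepsilon\log N)\le Q(N,\varepsilon)\le\frac C\varepsilon\min\big\{\log^2(2\varepsilon\log N),\ \log\log N\big\}.
$$
*In particular, $Q(N,\varepsilon)\asymp\varepsilon^{-1}\log\log N$ when $N\ge e^{1/\varepsilon^2}$.*

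**Proof.** Combine Theorem 4.2 with Propositions 5.2 and 5.3, noting that $L/\varepsilon\le L^2$. If $L\ge\varepsilon^{-2}$, then $\varepsilon L\ge\sqrt L$, which gives the last assertion. ∎

**Remark 5.5.** With $s=\log(2\varepsilon L)$, the ratio of the two bounds is at most a constant times
$$
\min\Big\{s,\ 1+\frac{\log(1/\varepsilon)}s\Big\}\le1+\sqrt{\log(1/\varepsilon)}.
$$
The ratio is bounded if $\varepsilon L$ is bounded, and also if $L\ge\varepsilon^{-1-a}$ for a fixed $a>0$. We have not determined the exact order in the remaining range.

## 6 Examples

### 6.1 Certainty equivalents

Let $\ell\colon\mathbb R\to\mathbb R$ be a differentiable, convex and strictly increasing loss function. The certainty equivalent $\rho(Y)=\ell^{-1}(\mathbb E[\ell(-Y)])$ is a law-invariant quasiconvex risk measure. If $\rho(Z)<\rho(Y)$, then
$$
\mathbb E[\ell'(-Y)(Y-Z)]\le\mathbb E[\ell(-Z)]-\mathbb E[\ell(-Y)]<0.
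$$
Hence the normalized vector of marginal losses $\ell'(-Y)$ is a stress test. Our upper bounds apply with constants that do not depend on the risk aversion of either party.

### 6.2 Risk measures that are not law-invariant

Let $N=3d$ with $d\ge25$, and group the scenarios into triples, viewed as a forest of height one. For each selection, introduce an asset that returns one in the selected scenarios and zero elsewhere.

Put $f_i(w)=1-(w^{\mathsf T}X)(i)$ at the leaves and $f_R=-1$ at the roots. The values $f_i(w)$ sum to two over each triple, so this family is $\varepsilon$-hard for every $\varepsilon<2/3$.

Let $\rho_2(Y)$ be the maximum of $-Y(i)$ over the scenarios of a hidden selection, and take $r=-1$. This risk measure is coherent, and the point mass at a maximizing scenario is a stress test. By Lemma 4.4, more than $N/72$ rounds are necessary. Thus, at a fixed accuracy, law invariance lowers the worst-case dependence on $N$ from at least linear to doubly logarithmic.

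### 6.3 Atomless probability spaces

An atomless space can be split into $N$ equally likely events for every $N$. By (2.2), the risk measures in Lemma 4.5 are maxima of mixtures of average values-at-risk. The same formulas define law-invariant coherent risk measures on $L^\infty$. The densities that equal $N\hat v^J_i$ on the $i$th event remain negative subgradients at the submitted positions.

Proposition 5.3 therefore applies with arbitrarily large $N$. On an atomless space, for any $\varepsilon\le1/20000$, no finite number of rounds suffices for all markets with returns in $[0,1]$.
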